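\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A Short Proof of State Reconstruction for Nonlinear Systems under Actuator and Sensor Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the two state reconstruction theorems of Yang, Murguia, Lv, Ne\v{s}i\'{c}, and Huang for discrete-time nonlinear systems under possibly unbounded injection attacks. As in their work, the attacked channels are fixed and limited in number, and a bank of unknown input observers (UIOs) is given, each of which converges when it ignores every attacked channel. Once the observers are labeled by the channels they ignore, both theorems follow from a single chain of four inequalities, with no auxiliary lemma. The chain shows that, at every time, the selected error is at most three times the largest error in one fixed family of attack-free observers. An example shows that the factor three cannot be lowered in general.
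\end{abstract}

\section{Introduction}

A networked control system exchanges commands and measurements over links that an adversary may be able to alter. Its state must then be estimated without knowing which links are reliable. This is possible when the system has enough redundant channels.

In \cite{FTD}, the authors characterize how many attacked channels a linear system can tolerate. In \cite{CWH}, the authors run two layers of Luenberger observers and select the first-layer estimate that agrees best with the second layer. This rule is extended to nonlinear systems under sensor attacks in \cite{YMKN1,CSH}, and to linear systems under actuator and sensor attacks in \cite{YMKN2}. In \cite{YMLNH}, it is applied to nonlinear systems under both kinds of attack. The main results there are two $\mathcal{KL}$ bounds on the estimation error: Theorem~1 for \emph{complete} UIOs, which treat the attacks on all actuators as unknown inputs, and Theorem~2 for \emph{partial} UIOs, which do so for some actuators only.

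The proofs in \cite{YMKN1,CSH,YMKN2,YMLNH} share one plan. They bound separately the errors of (i) an attack-free first-layer observer, (ii) the second-layer observers compared with it, and (iii) an attack-free observer compared with the selected one. The resulting bounds are then merged. In \cite{YMLNH}, this takes three counting lemmas and two proofs of ten displays each. The most compact version we know, \cite[Appendix~B]{CSH}, has seven displays and covers sensor attacks only. The recent work \cite{GC} still relies on the earlier proofs for this step.

In this manuscript, we prove both theorems of \cite{YMLNH} in one paragraph, for the same estimators and under the same hypotheses. We label each observer by the channels it \emph{ignores}. Actuators and sensors then obey the same inclusion rule, and complete and partial UIOs need no separate treatment. We choose the observer in (iii) by taking the union of the labels of the selected observer and of the observer in (i). This places it among the observers in (ii), so it needs no bound of its own. One number then controls every observer that the proof uses, and the UIO property is applied once.

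The simplification lies in these two choices; the remaining ingredients are known. The two uses of the triangle inequality, and the resulting factor three, appear in the proofs cited above, which descend from \cite{CWH}. They also appear in the analysis of the metric-space median in \cite[Section~3.2]{HS}, which builds on \cite{NY}. Taking the union of two possible attack sets is the usual argument behind the redundancy conditions of \cite{FTD,CWH}.

Section~\ref{sec:est} contains the estimator, the proof, and an example. Section~\ref{sec:iso} derives the consequences for attack isolation when the system maps are Lipschitz, and Section~\ref{sec:con} concludes.

\textit{Notations}: The Euclidean norm and its induced matrix norm are written $|\cdot|$. The set of indices of the nonzero entries of $v$ is $\supp(v)$, the size of a set $S$ is $\card(S)$, and $x^+(k):=x(k+1)$. A continuous function $\beta(r,s)\geq0$ of $r,s\geq 0$ is of class $\mathcal{KL}$ if it is zero at $r=0$, strictly increasing in $r$, nonincreasing in $s$, and tends to zero as $s\to\infty$. Each of these properties is preserved by finite maxima and positive multiples.

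\section{Estimation}\label{sec:est}

The plant is
\begin{equation}\label{eq:sys}
x^+=f(x)+B(u+a_u),\qquad y=h(x)+a_y,
\end{equation}
with state $x\in\mathbb{R}^n$, known input $u\in\mathbb{R}^{n_u}$, and output $y\in\mathbb{R}^{n_y}$. The attack signals $a_u$ and $a_y$ are unknown and may be unbounded. Fix integers $q_1,q_2$ with $0\leq q_1\leq n_u$ and $0\leq 2q_2<n_y$.

\begin{assumption}\label{as:attack}
There are fixed, unknown sets $W_u$ of at most $q_1$ actuators and $W_y$ of at most $q_2$ sensors such that $\supp(a_u(k))\subseteq W_u$ and $\supp(a_y(k))\subseteq W_y$ for all $k\geq0$.
\end{assumption}

\subsection{A Bank of Unknown Input Observers}

A \emph{label} is a pair $I=(I_u,I_y)$ consisting of a set of actuators and a set of sensors. Its \emph{size} is $(\card(I_u),\card(I_y))$. Inclusions and unions of labels are taken componentwise. The bank $\mathcal{B}:=\mathcal{J}\cup\mathcal{S}$ has two layers:
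\begin{align*}
\mathcal{J}&:=\{\text{labels of size }(q_1,q_2)\},\\
\mathcal{S}&:=\{\text{labels of size }(\min\{2q_1,n_u\},2q_2)\}.
\end{align*}
For each $I\in\mathcal{B}$ we run an observer
\begin{equation}\label{eq:obs}
\hat{x}_I^+=f_I(\hat{x}_I,u,z_I,z_I^+),
\end{equation}
where $z_I$ collects the outputs $y_i$ with $i\notin I_y$. Its error is $e_I:=\hat{x}_I-x$. The next assumption says that observer $I$ is a UIO that ignores the channels in $I$.

\begin{assumption}\label{as:uio}
For each $I\in\mathcal{B}$ there is a $\mathcal{KL}$-function $\beta_I$ such that, whenever the attacks are confined to the channels in $I$ at all times,
\[
|e_I(k)|\leq\beta_I(|e_I(0)|,k)
\]
for all initial conditions and all $k\geq0$.
\end{assumption}

The estimator scores each $J\in\mathcal{J}$ by
\begin{equation}\label{eq:pi}
\pi_J(k):=\max_{S\in\mathcal{S}:\,S\supseteq J}|\hat{x}_J(k)-\hat{x}_S(k)|
\end{equation}
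and returns an estimate of least score, with ties broken arbitrarily:
\begin{equation}\label{eq:sel}
\sigma(k)\in\argmin_{J\in\mathcal{J}}\pi_J(k),\qquad \hat{x}(k):=\hat{x}_{\sigma(k)}(k).
\end{equation}

\begin{theorem}\label{th:main}
Let system \eqref{eq:sys} and observers \eqref{eq:obs} satisfy Assumptions~\ref{as:attack} and~\ref{as:uio}. Then the error $e:=\hat{x}-x$ of the estimator \eqref{eq:pi}--\eqref{eq:sel} satisfies
\begin{equation}\label{eq:KL}
|e(k)|\leq\bar\beta(e_0,k),\qquad k\geq0,
\end{equation}
where $e_0:=\max_{I\in\mathcal{B}}|e_I(0)|$ and $\bar\beta$ is the $\mathcal{KL}$-function $3\max_{I\in\mathcal{B}}\beta_I$.
\end{theorem}

\emph{\textbf{Proof:}} Enlarge $(W_u,W_y)$ to a label $W\in\mathcal{J}$. Fix $k$, omit it from the notation, and let $\varepsilon$ be the largest $|e_I|$ over the labels $I\supseteq W$ in $\mathcal{B}$. These observers ignore every attacked channel, so $3\varepsilon\leq\bar\beta(e_0,k)$ by Assumption~\ref{as:uio}. Since $\sigma$ and $W$ both have size $(q_1,q_2)$, their union can be enlarged to a label $S\in\mathcal{S}$. Then
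\begin{equation}\label{eq:chain}
|e|-\varepsilon\;\leq\;|\hat{x}_\sigma-\hat{x}_S|\;\leq\;\pi_\sigma\;\leq\;\pi_W\;\leq\;2\varepsilon .
\end{equation}
The four steps hold, in order, because $S\supseteq W$ puts $\hat{x}_S$ within $\varepsilon$ of $x$; because $S\supseteq\sigma$; because $\sigma$ has least score; and because $\pi_W$ is the distance between two estimates within $\varepsilon$ of $x$. Hence $|e|\leq3\varepsilon\leq\bar\beta(e_0,k)$.\hfill$\blacksquare$

\begin{remark}\label{rem:point}
The chain \eqref{eq:chain} uses no dynamics. It proves the pointwise bound
\begin{equation}\label{eq:point}
|e(k)|\leq3\max_{I\in\mathcal{B}:\,I\supseteq W}|e_I(k)|.
\end{equation}
The labels $\sigma$ and $S$ may change with $k$, but the family on the right does not. Any bound shared by this family, such as an exponential one or one with noise terms, passes to $e$ with a factor of three. In particular, \eqref{eq:KL} holds with $\bar\beta=3\max_{I\supseteq W}\beta_I$. This form also applies if the $\beta_I$ are allowed to depend on the input and attack signals.
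\end{remark}

\subsection{Complete and Partial Unknown Input Observers}

In \cite{YMLNH}, an observer is indexed by the sensors it reads, that is, by the complement of $I_y$. The two theorems of that paper are obtained from Theorem~\ref{th:main} by this change of notation.

\emph{Complete UIOs.} Take $q_1=n_u$ and $q_2=q<n_y/2$, so that all actuators and up to $q$ sensors may be attacked. Every label in $\mathcal{B}$ contains all the actuators. The first layer reads the sets $J_s$ of $n_y-q$ sensors, the second reads the sets $S_s$ of $n_y-2q$ sensors, and $S\supseteq J$ means $S_s\subseteq J_s$. Assumption~\ref{as:uio} is the defining property of a complete UIO, and \eqref{eq:pi}--\eqref{eq:sel} is the estimator (5)--(7) of \cite{YMLNH}. Thus \eqref{eq:KL} is \cite[Theorem~1]{YMLNH}, with the same $e_0$.

\emph{Partial UIOs.} Take $2q_1<n_u$. The first layer consists of the pairs $(J_u,J_s)$ with $q_1$ unknown inputs and $n_y-q_2$ sensors read. The second consists of the pairs $(S_u,S_s)$ with $2q_1$ unknown inputs and $n_y-2q_2$ sensors read. Here $S\supseteq J$ means $S_u\supseteq J_u$ and $S_s\subseteq J_s$. Assumption~\ref{as:uio} is the defining property of a partial UIO, and \eqref{eq:pi}--\eqref{eq:sel} is the estimator (22)--(24) of \cite{YMLNH}. Thus \eqref{eq:KL} is \cite[Theorem~2]{YMLNH}, again with the same $e_0$.

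In \cite{YMLNH}, the integers $q$, $q_1$, and $q_2$ are the largest for which the observers exist. Theorem~\ref{th:main} does not require this.

\subsection{An Application Example}

The following example shows that the short proof loses nothing in the constant.

\textbf{Example 1.} Consider the scalar system
\[
x^+=u+a_u,\qquad y_i=x+a_{yi},\quad i=1,2,3,
\]
with $q_1=q_2=1$. Every label in $\mathcal{B}$ contains the single actuator, so we identify $I$ with $I_y$. Let $m_I$ be the mean of the outputs $y_i$ with $i\notin I$, and use the observers
\[
\hat{x}_I^+=m_I^++\tfrac12(\hat{x}_I-m_I).
\]
If those outputs are attack-free, then $m_I=x$ and $e_I^+=e_I/2$. Hence Assumption~\ref{as:uio} holds with $\beta_I(r,k)=2^{-k}r$.

Set $x(0)=0$ and $\hat{x}_{\{3\}}(0)=-1$, and start the other five observers at $1$, so that $e_0=1$. Fix $\theta\in(0,2)$. Let sensor~$3$ be the only attacked sensor, with $a_{y3}(0)=0$ and $a_{y3}(k)=2\theta\cdot2^{-k}$ for $k\geq1$. Since $\hat{x}_I(k)=m_I(k)+2^{-k}\hat{x}_I(0)$, for every $k\geq1$ we have
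\[
\begin{array}{c|ccc}
J&\{1\}&\{2\}&\{3\}\\\hline
2^ke_J&1+\theta&1+\theta&-1\\
2^k\pi_J&\theta&\theta&2\\[2mm]
S&\{1,2\}&\{1,3\}&\{2,3\}\\\hline
2^ke_S&1+2\theta&1&1
\end{array}
\]
The estimator therefore selects $\{1\}$ or $\{2\}$, both of which read the attacked sensor, and $|e(k)|=(1+\theta)2^{-k}$. The right-hand sides of \eqref{eq:KL} and \eqref{eq:point} both equal $3\cdot2^{-k}$. Letting $\theta\to2$ shows that no factor below three is valid in general in either bound.

\section{Isolation of Attacks}\label{sec:iso}

Suppose that $B$ has full column rank, and let $B^\dagger$ be its Moore--Penrose inverse. Following \cite{YMLNH}, estimate the attacks by substituting $\hat{x}$ into the model:
\begin{align*}
\hat{a}_u(k)&:=B^\dagger\big(\hat{x}(k)-f(\hat{x}(k-1))\big)-u(k-1),\\
\hat{a}_y(k)&:=y(k)-h(\hat{x}(k)).
\end{align*}

\begin{corollary}\label{cor:attack}
In the setting of Theorem~\ref{th:main}, let $B$ have full column rank and let $f$ and $h$ be globally Lipschitz with constants $\gamma_f$ and $\gamma_h$. Then, for all $k\geq1$,
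\begin{align*}
|\hat{a}_u(k)-a_u(k-1)|&\leq|B^\dagger|\,(1+\gamma_f)\,\bar\beta(e_0,k-1),\\
|\hat{a}_y(k)-a_y(k)|&\leq\gamma_h\,\bar\beta(e_0,k).
\end{align*}
\end{corollary}

\emph{\textbf{Proof:}} By \eqref{eq:sys}, the two differences are
\[
B^\dagger\big(e(k)+f(x(k-1))-f(\hat{x}(k-1))\big)
\]
and $h(x(k))-h(\hat{x}(k))$. Apply the Lipschitz bounds, \eqref{eq:KL}, and $\bar\beta(e_0,k)\leq\bar\beta(e_0,k-1)$.\hfill$\blacksquare$

Now fix $\delta>0$ and flag a channel when its estimated attack exceeds $\delta$ in magnitude. Under the hypotheses of Corollary~\ref{cor:attack}, both bounds eventually fall below $\delta$. From then on, no attack-free channel is flagged, and every attack value larger than $2\delta$ in magnitude is flagged, one step later in the case of an actuator. The support test of \cite{YMLNH} corresponds to $\delta=0$ and can flag healthy channels forever. In Example~1, sensor~$1$ is attack-free, yet $\hat{a}_{y1}(k)=-e(k)\neq0$ for all $k\geq1$.

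\section{Conclusion}\label{sec:con}

We have proved the complete and partial UIO theorems of \cite{YMLNH} together, under their original hypotheses. With observers labeled by the channels they ignore, the argument consists of one union of labels and the chain \eqref{eq:chain}. It yields a pointwise error bound whose constant is best possible in general for this estimator.

\begin{thebibliography}{9}

\bibitem{FTD}
H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~6, pp.~1454--1467, 2014.

\bibitem{CWH}
M.~S. Chong, M.~Wakaiki, and J.~P. Hespanha, ``Observability of linear systems under adversarial attacks,'' in \emph{American Control Conference}, 2015.

\bibitem{YMKN1}
T.~Yang, C.~Murguia, M.~Kuijper, and D.~Ne\v{s}i\'{c}, ``A multi-observer based estimation framework for nonlinear systems under sensor attacks,'' \emph{Automatica}, vol.~119, 109043, 2020; arXiv:1904.04236.

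\bibitem{CSH}
M.~S. Chong, H.~Sandberg, and J.~P. Hespanha, ``A secure state estimation algorithm for nonlinear systems under sensor attacks,'' arXiv:2008.12697, 2020.

\bibitem{YMKN2}
T.~Yang, C.~Murguia, M.~Kuijper, and D.~Ne\v{s}i\'{c}, ``An unknown input multi-observer approach for estimation and control under adversarial attacks,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~8, pp.~475--486; arXiv:1904.04237, 2019.

\bibitem{YMLNH}
T.~Yang, C.~Murguia, C.~Lv, D.~Ne\v{s}i\'{c}, and C.~Huang, ``On joint reconstruction of state and input-output injection attacks for nonlinear systems,'' arXiv:2103.04579, 2021.

\bibitem{GC}
J.~Gootzen and M.~S. Chong, ``Secure estimator design for Lur'e-type systems with nonuniformly and synchronously sampled measurements under attacks,'' arXiv:2604.23217, 2026.

\bibitem{HS}
D.~Hsu and S.~Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{Journal of Machine Learning Research}, vol.~17, pp.~1--40, 2016; arXiv:1307.1827.

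\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}

\end{document}
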